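# On the oracle bounds for rolling-origin selection of closed-loop Volterra predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Das, Movahedifar and Dickhaus, which provides uniform rates, oracle bounds and risk consistency for Volterra predictors selected from a growing grid. The sampling error is controlled by a single recursion, a random walk confined to a ball. This replaces the block-variance lemma and the dyadic decomposition of the original proof, and it removes a logarithmic factor from every condition and rate. Polynomial approximation of the optimal predictor is reduced to the approximation of one exponential function of one variable. Neither martingale convergence nor the multivariate moment problem is needed.

Keywords: Volterra series; rolling-origin selection; strong mixing; maximal inequality; Carleman condition.

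**MSC Classification**: 62M10, 62M20, 60E15.

## 1 Introduction

A nonlinear time series can be forecast by a polynomial in its recent values. Such a forecast is a truncated Volterra series in closed-loop form. Boyd and Chua (1985) describe the approximation power of Volterra series, and Franz and Schölkopf (2006) treat their estimation by polynomial kernel regression. The memory, the degree and the ridge penalty can be chosen by comparing successive one-step forecasts, in the spirit of Dawid (1984).

Das et al. (2023) analyse this choice for stationary series and growing candidate grids. Their main result, Theorem 4.18, has two sources of difficulty. The first is uniformity over the forecasting origins. They obtain it from a vector covariance inequality, a variance bound for blocks and a dyadic decomposition, at the cost of a factor $\log T$. The second is approximation of the optimal predictor. For this they combine the multivariate Carleman theorem of de Jeu (2003) with martingale convergence.

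Related tools are available for both problems. Maximal inequalities of Kolmogorov type under dependence are developed by Rio (1995) and Dedecker and Rio (2000), and in Hilbert spaces by Merlevède (2008). Rakhlin and Sridharan (2015) derive martingale inequalities from the projected gradient recursion of Zinkevich (2003). The reduction of multivariate questions to linear combinations goes back to Cramér and Wold (1936), and Koehler and Wu (2025) study quantitative approximation under Carleman's condition.

We prove all three parts of Theorem 4.18 under its original hypotheses, with the logarithm removed. The main observation is that the usual covariance calculation for one sum controls all blocks at once if it is applied to the projected recursion. The recursion is the one used by Rakhlin and Sridharan, and writing an adapted process as the sum of its increments before applying mixing follows Rio and Dedecker–Rio. From Das et al. we retain the normalised second-moment matrix, the use of the normal equations, and Gaussian averaging of a scalar covariance inequality. None of their results is assumed, and no maximal inequality is quoted. Beyond elementary probability, the only result used without proof is the scalar inequality of Davydov (1968).

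Section 2 defines the predictors, Section 3 states the results, and Section 4 discusses them. The longer proofs are given in the appendices.

### 1.1 Notation and conventions

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The symbol $\preceq$ denotes the positive semidefinite order. A *block* is a nonempty set $I$ of consecutive integers, with cardinality $\#I$. For a stationary sequence $(\xi_t)$, put
$$
\mathbb E_I\xi=\frac1{\#I}\sum_{t\in I}\xi_t,\qquad \mathbb D_I\xi=\mathbb E_I\xi-\mathbb E\xi_0 .
$$

## 2 Regularised closed-loop Volterra prediction

### 2.1 Problem formulation

We observe $Y_1,\ldots,Y_T$ from a real-valued process $\{Y_t:t\in\mathbb Z\}$. A predictor with memory $m\ge1$ is a function $f$ of $X_t^{(m)}=(Y_{t-1},\ldots,Y_{t-m})^\top$. Its risk is
$$
R_m(f)=\mathbb E\{Y_0-f(X_0^{(m)})\}^2,
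$$
where a fitted function is held fixed in the expectation. With $\mathcal F_\infty=\sigma(Y_{-1},Y_{-2},\ldots)$, the optimal predictor is $f^\star=\mathbb E[Y_0\mid\mathcal F_\infty]$, and its risk is $R(f^\star)=\mathbb E(Y_0-f^\star)^2$. By orthogonality,
$$
R_m(f)=R(f^\star)+\|f(X_0^{(m)})-f^\star\|_2^2. \tag{2.1}
$$

### 2.2 Feature maps and regularised estimation

Let $\psi_{m,p}(x)$ be the vector of the scaled monomials
$$
\left\{\frac{(\alpha_1+\cdots+\alpha_m)!}{\alpha_1!\cdots\alpha_m!}\right\}^{1/2}x_1^{\alpha_1}\cdots x_m^{\alpha_m},\qquad \alpha_1+\cdots+\alpha_m\le p .
$$
The space $\mathcal H_{m,p}$ consists of the polynomials $f=\theta^\top\psi_{m,p}$, with norm $\|f\|_{\mathcal H}=|\theta|$. Its reproducing kernel is $\sum_{n=0}^p(x^\top z)^n$. The weight of a monomial does not depend on $m$ or $p$. Hence $\psi_{m,p}$ is a subvector of $\psi_{m',p'}$ when $m\le m'$ and $p\le p'$, and a polynomial has the same norm in every space containing it.

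For a candidate $\tau=(m,p,\lambda)$ with $\lambda>0$, and for $r>m$, define
$$
\begin{aligned}
\widehat f_{r,\tau}&=\operatorname*{arg\,min}_{f\in\mathcal H_{m,p}}\Big[\frac1{r-m}\sum_{t=m+1}^r\{Y_t-f(X_t^{(m)})\}^2+\lambda\|f\|_{\mathcal H}^2\Big],\\
f_\tau&=\operatorname*{arg\,min}_{f\in\mathcal H_{m,p}}\big[R_m(f)+\lambda\|f\|_{\mathcal H}^2\big],\qquad Q(\tau)=R_m(f_\tau).
\end{aligned}\tag{2.2}
$$
With $\Psi_{t,\tau}=\psi_{m,p}(X_t^{(m)})$, the population and sample feature matrices are
$$
\mathbf G_\tau=\mathbb E[\Psi_{0,\tau}\Psi_{0,\tau}^\top],\qquad
\widehat{\mathbf G}_{r,\tau}=\frac1{r-m}\sum_{t=m+1}^r\Psi_{t,\tau}\Psi_{t,\tau}^\top .
$$

## 3 Theoretical results

The main theorem rests on two lemmas, one for approximation and one for sampling error.

**Assumption 3.1 (Stationarity).** The series $\{Y_t\}$ is strictly stationary, with $\mu_2=\mathbb EY_0^2<\infty$.

**Assumption 3.2 (Marginal Carleman condition).** All moments of $Y_0$ are finite and $\sum_{n\ge1}\|Y_0\|_{2n}^{-1}=\infty$, where $1/0=\infty$.

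We use the following one-variable fact.

> **(C)** If a real random variable $S$ has finite moments of all orders and $\sum_{n\ge1}\|S\|_{2n}^{-1}=\infty$, then $e^{iS}$ is an $L^2$ limit of complex polynomials in $S$.

It is a special case of the classical theorems of Carleman (1922) and Riesz (1923). So that no work is left in this citation, Appendix C derives it from Taylor's formula.

**Lemma 3.3 (Polynomials in the past).** *Under Assumptions 3.1 and 3.2, the polynomials in finitely many of $Y_{-1},Y_{-2},\ldots$ are dense in $L^2(\mathcal F_\infty)$.*

*Proof.* Let $Z\in L^2(\mathcal F_\infty)$ be orthogonal to these polynomials. Any $S=\sum_{j=1}^ma_jY_{-j}$ satisfies $\|S\|_{2n}\le\|Y_0\|_{2n}\sum_j|a_j|$, so (C) gives $\mathbb E[Ze^{iS}]=0$. By uniqueness of Fourier transforms, the finite signed measure $Z\,d\mathbb P$ vanishes on $\sigma(Y_{-1},\ldots,Y_{-m})$ for every $m$. The union of these sigma-fields is an algebra generating $\mathcal F_\infty$. Hence $Z=0$ almost surely. ∎

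Let $\alpha_Y(h)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(Y_t:t\le0)$ and $B\in\sigma(Y_t:t\ge h)$. Fix $q>2$ and put $\eta=1-2/q$. Under stationarity, Davydov's inequality (Davydov, 1968; see also Rio, 1993) states that
$$
|\operatorname{Cov}(Z,Z')|\le12\,\alpha_Y(h)^\eta\|Z\|_q\|Z'\|_q \tag{3.1}
$$
for real $Z,Z'\in L^q$ that are measurable with respect to $\sigma(Y_t:t\le s)$ and $\sigma(Y_t:t\ge s+h)$, respectively. With $c_q$ the $L^q$ norm of a standard normal variable, set
$$
B_{n,m}=1+2m+24c_q^2\sum_{h=1}^n\alpha_Y(h)^\eta .
$$

**Lemma 3.4 (All blocks at once).** *Suppose Assumption 3.1 holds. Let $\xi_t=g(Y_t,\ldots,Y_{t-m})$, where $g$ is a measurable map into a Euclidean space, $\mathbb E\xi_0=0$ and $K=\|\xi_0\|_q<\infty$. Then, for $x>0$,*
$$
\mathbb P\Big(\max_I\Big|\sum_{t\in I}\xi_t\Big|>x\Big)\le\frac{4nB_{n,m}K^2}{x^2},
$$
*where the maximum is over all blocks $I\subseteq\{1,\ldots,n\}$.*

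Appendix A proves this lemma.

### 3.1 Selection of the tuning parameters

Let $\mathcal G_T\subset\mathbb N\times\mathbb N_0\times(0,\infty)$ be a deterministic, finite, nonempty grid. Denote its largest memory by $m_T^+$, its largest degree by $p_T^+$ and its smallest penalty by $a_T$. For a deterministic integer $s_T$ with $m_T^+<s_T<T$, the rolling-origin score is
$$
\operatorname{RO}_T(\tau)=\frac1{T-s_T}\sum_{r=s_T}^{T-1}\{Y_{r+1}-\widehat f_{r,\tau}(X_{r+1}^{(m)})\}^2 .
$$
Let $\widehat\tau_T=(\widehat m_T,\widehat p_T,\widehat\lambda_T)$ minimise this score over $\mathcal G_T$, with any fixed rule for ties. The selected predictor is $\widehat f_T^{\mathrm{RO}}=\widehat f_{T,\widehat\tau_T}$.

The rates are expressed through the common feature vector $\Psi_{t,T}=\psi_{m_T^+,p_T^+}(X_t^{(m_T^+)})$. Define
$$
\mathbf C_T=\mathbb E[\Psi_{0,T}\Psi_{0,T}^\top]+a_T\mathbf I,\qquad
\ell_{t,T}=\Psi_{t,T}^\top\mathbf C_T^{-1}\Psi_{t,T},\qquad d_T=\mathbb E\ell_{0,T},
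$$
and
$$
L_T=\|Y_0^2+\ell_{0,T}\|_q,\qquad
\nu_T=\min\{s_T-m_T^+,\,T-s_T\},\qquad
\bar\rho_T=\frac{L_T\sqrt{TB_{T,m_T^+}}}{\nu_T}.
$$

**Theorem 3.5 (Uniform rates, oracle bounds and consistency).** *Suppose Assumption 3.1 holds, $\mathbb E|\Psi_{0,T}|^2<\infty$, and $L_T<\infty$ for one fixed $q>2$. Maxima and minima over $\tau=(m,p,\lambda)$ range over $\mathcal G_T$, and $T\to\infty$.*

*(i) If $\bar\rho_T\to0$, then*
$$
\max_\tau\max_{s_T\le r\le T}\big|(\mathbf G_\tau+\lambda\mathbf I)^{-1/2}(\widehat{\mathbf G}_{r,\tau}-\mathbf G_\tau)(\mathbf G_\tau+\lambda\mathbf I)^{-1/2}\big|=O_p(\bar\rho_T), \tag{3.2}
$$
$$
\max_\tau|R_m(\widehat f_{T,\tau})-Q(\tau)|=O_p(\bar\rho_T). \tag{3.3}
$$

*(ii) If $\bar\rho_T\sqrt{1+d_T}\to0$, then*
$$
\max_\tau|\operatorname{RO}_T(\tau)-Q(\tau)|=O_p(\bar\rho_T\sqrt{1+d_T}), \tag{3.4}
$$
$$
\big|R_{\widehat m_T}(\widehat f_T^{\mathrm{RO}})-\min_\tau Q(\tau)\big|=O_p(\bar\rho_T\sqrt{1+d_T}), \tag{3.5}
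$$
$$
0\le R_{\widehat m_T}(\widehat f_T^{\mathrm{RO}})-\min_\tau R_m(\widehat f_{T,\tau})=O_p(\bar\rho_T\sqrt{1+d_T}). \tag{3.6}
$$

*(iii) Suppose the condition of (ii) and Assumption 3.2 hold. If $\mathcal G_T$ contains $\tau_T^\circ=(m_T^\circ,p_T^\circ,\lambda_T^\circ)$ with $m_T^\circ,p_T^\circ\to\infty$ and $\lambda_T^\circ\to0$, then $R_{\widehat m_T}(\widehat f_T^{\mathrm{RO}})\to R(f^\star)$ in probability.*

Appendix B contains the proof.

*Remark 3.6 (Relation to the original statement).* Theorem 4.18 of Das et al. (2023) is the same statement with $\bar\rho_T$ replaced by
$$
\rho_T=(1+\lceil\log_2T\rceil)\,\bar\rho_T .
$$
Since $\bar\rho_T\le\rho_T$, their hypotheses imply ours and our conclusions imply theirs.

A further argument removes the effective dimension as well. It is given in Appendix D and plays no part in the proof of Theorem 3.5.

**Proposition 3.7 (Removal of the effective dimension).** *Parts (ii) and (iii) of Theorem 3.5 remain true when $\bar\rho_T\sqrt{1+d_T}$ is replaced by $\bar\rho_T$ in the condition and in the rates.*

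## 4 Discussion

Assertion (3.2) is itself a maximal inequality, so every proof of the theorem has to supply one. Confining the partial sums to a ball supplies it through the calculation ordinarily used for a single variance. No decomposition of the time axis is involved, which is why the logarithm disappears. The remaining estimation bounds follow from one first-order condition and the triangle inequality.

The approximation argument treats memory and degree together. It works directly in $L^2(\mathcal F_\infty)$, so finite-memory conditional means and their convergence never enter. The marginal Carleman condition suffices because it passes to linear combinations of the observations.

## Appendix

Appendices A and B prove Lemma 3.4 and the main theorem. Appendix C reproves the classical fact (C), and Appendix D proves the optional Proposition 3.7.

## A Proof of Lemma 3.4

Put $\kappa=x/4$ and let $\Pi$ be the projection onto the closed ball of radius $\kappa$ about the origin. Define a confined walk $U_t$ and its overshoot $O_t$ by
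$$
U_0=0,\qquad U_t=\Pi(U_{t-1}+\xi_t),\qquad O_t=U_{t-1}+\xi_t-U_t .
$$
Since $\xi_t=U_t-U_{t-1}+O_t$, every block satisfies
$$
\Big|\sum_{t\in I}\xi_t\Big|\le2\kappa+\sum_{t=1}^n|O_t|. \tag{A.1}
$$
If $O_t\ne0$, then $|U_t|=\kappa$ and $O_t$ is a positive multiple of $U_t$. Thus $|U_{t-1}+\xi_t|^2\ge|U_t|^2+2\kappa|O_t|$ in all cases. Expand the square, sum over $t$, and write $W_s=U_s-U_{s-1}$. This gives
$$
2\kappa\sum_{t=1}^n|O_t|\le\sum_{t=1}^n|\xi_t|^2+2\sum_{1\le s<t\le n}W_s^\top\xi_t. \tag{A.2}
$$

The vector $W_s$ is a function of $(Y_j)_{j\le s}$, and $|W_s|\le|\xi_s|$ because $\Pi$ is 1-Lipschitz and fixes $U_{s-1}$. For $t-s\le m$, the Cauchy–Schwarz inequality gives $\mathbb E[W_s^\top\xi_t]\le K^2$. For $t-s=m+h$ with $h\ge1$, we average (3.1) over the standard Gaussian measure $\gamma$, as in Das et al. (2023):
$$
\mathbb E[W_s^\top\xi_t]=\int\operatorname{Cov}(a^\top W_s,a^\top\xi_t)\,\gamma(da)\le12c_q^2\alpha_Y(h)^\eta K^2 .
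$$
The equality uses $\mathbb E\xi_t=0$. The inequality uses Hölder's inequality and the identity $\int\|a^\top Z\|_q^q\,\gamma(da)=c_q^q\|Z\|_q^q$ for a random vector $Z$.

The right side of (A.2) therefore has expectation at most $nB_{n,m}K^2$. By (A.1) and Markov's inequality, the probability in the lemma is at most
$$
\mathbb P\Big(\sum_{t=1}^n|O_t|>2\kappa\Big)\le\frac{nB_{n,m}K^2}{4\kappa^2}=\frac{4nB_{n,m}K^2}{x^2}.\qquad∎
$$

## B Proof of Theorem 3.5

Put $u_t=\mathbf C_T^{-1/2}\Psi_{t,T}$ and $w_t=(Y_t,u_t^\top)^\top$. Let $V=\{s_T+1,\ldots,T\}$ be the validation block, and define
$$
\varepsilon=\max_{\#I\ge\nu_T}|\mathbb D_I(ww^\top)|,\qquad \bar\ell=\mathbb E_V|u|^2,
$$
where $I$ ranges over blocks in $\{1,\ldots,T\}$. The maximum includes $V$ and every fitting block $\{m+1,\ldots,r\}$ with $s_T\le r\le T$.

Since $|w_tw_t^\top|=Y_t^2+\ell_{t,T}$, the centred matrix has $L^q$ norm at most $2L_T$. Lemma 3.4 gives
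$$
\mathbb P(\varepsilon>x)\le16\bar\rho_T^2/x^2 . \tag{B.1}
$$
Thus $\varepsilon=O_p(\bar\rho_T)$, and we may work on the event $\varepsilon<1$, whose probability tends to one. Also $\bar\ell=O_p(1+d_T)$, because $\mathbb E\bar\ell=d_T$.

**Feature matrices.** Fix $\tau\in\mathcal G_T$ and put
$$
\mathbf H=\mathbf G_\tau+\lambda\mathbf I,\qquad \phi_t=\mathbf H^{-1/2}\Psi_{t,\tau},\qquad z_t=(Y_t,\phi_t^\top)^\top .
$$
Let $\mathbf P$ extract the subvector $\Psi_{t,\tau}$ from $\Psi_{t,T}$. Then $\phi_t=\mathbf Au_t$ with $\mathbf A=\mathbf H^{-1/2}\mathbf P\mathbf C_T^{1/2}$. This matrix is a contraction, since
$$
\mathbf A\mathbf A^\top=\mathbf H^{-1/2}(\mathbf G_\tau+a_T\mathbf I)\mathbf H^{-1/2}\preceq\mathbf I .
$$
Multiplication by a contraction does not increase Euclidean or Frobenius norms. Hence
$$
|\phi_t|\le|u_t|,\qquad |\mathbb D_I(zz^\top)|\le\varepsilon\quad(\#I\ge\nu_T). \tag{B.2}
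$$
The matrix in (3.2) is the submatrix $\mathbb D_I(\phi\phi^\top)$ for $I=\{m+1,\ldots,r\}$. This proves (3.2).

**Coefficients.** Parametrise $f=\theta^\top\psi_{m,p}$ by $b=\mathbf H^{1/2}\theta$. Then $f(X_t^{(m)})=b^\top\phi_t$ and
$$
\|b^\top\phi_0\|_2^2+\lambda\|f\|_{\mathcal H}^2=|b|^2 .
$$
With $\beta=\mathbb E[Y_0\phi_0]$, the population criterion in (2.2) becomes $\mu_2-|\beta|^2+|b-\beta|^2$. So $f_\tau$ has coefficient vector $\beta$, and $0\le Q(\tau)\le\mu_2-|\beta|^2$.

The empirical criterion on $I=\{m+1,\ldots,r\}$ is the population criterion plus $v_b^\top\mathbb D_I(zz^\top)v_b$, where $v_b=(1,-b^\top)^\top$. Its gradient vanishes at the fitted vector $\widehat\beta_r$. This says that $\widehat\beta_r-\beta$ equals $\mathbb D_I(zz^\top)v_{\widehat\beta_r}$ with the first coordinate deleted. By (B.2), $|\widehat\beta_r-\beta|\le\varepsilon(1+\sqrt{\mu_2}+|\widehat\beta_r-\beta|)$, so
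$$
|\widehat\beta_r-\beta|\le\zeta:=\frac{\varepsilon(1+\sqrt{\mu_2})}{1-\varepsilon}\qquad(s_T\le r\le T). \tag{B.3}
$$

**Risks and scores.** Let $\widetilde Q=\mathbb E_V(Y-\beta^\top\phi)^2$. By (B.2),
$$
|\widetilde Q-Q(\tau)|=|v_\beta^\top\mathbb D_V(zz^\top)v_\beta|\le(1+\mu_2)\varepsilon .
$$
Now apply the triangle inequality, first in $L^2(\mathbb P)$ and then for the root mean square over $V$. With (B.2) and (B.3), it gives
$$
\big|R_m(\widehat f_{r,\tau})^{1/2}-Q(\tau)^{1/2}\big|\le\zeta,\qquad
\big|\operatorname{RO}_T(\tau)^{1/2}-\widetilde Q^{1/2}\big|\le\zeta\,\bar\ell^{1/2}.
$$
Since $Q(\tau)\le\mu_2$, it follows that
$$
\begin{aligned}
|R_m(\widehat f_{r,\tau})-Q(\tau)|&\le\delta_1:=\zeta^2+2\zeta\sqrt{\mu_2},\\
|\operatorname{RO}_T(\tau)-Q(\tau)|&\le\delta_2:=(1+\mu_2)\varepsilon+\zeta^2\bar\ell+2\zeta\sqrt{\bar\ell\,\{\mu_2+(1+\mu_2)\varepsilon\}} .
\end{aligned}\tag{B.4}
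$$
Neither bound depends on $\tau$, and $\zeta=O_p(\bar\rho_T)$. This proves (3.3) and, when $\bar\rho_T\sqrt{1+d_T}\to0$, also (3.4).

Because $\widehat\tau_T$ minimises the score, $0\le Q(\widehat\tau_T)-\min_\tau Q(\tau)\le2\delta_2$. The quantities in (3.5) and (3.6) are therefore at most $2\delta_2+\delta_1$ and $2\delta_2+2\delta_1$, respectively. The latter is nonnegative by definition. Parts (i) and (ii) follow.

**Consistency.** Let $\delta>0$. By Lemma 3.3 and (2.1), some polynomial $g$ has risk below $R(f^\star)+\delta$. For large $T$ it belongs to $\mathcal H_{m_T^\circ,p_T^\circ}$, with a norm that does not depend on $T$. By (2.1) and (2.2),
$$
R(f^\star)\le\min_\tau Q(\tau)\le Q(\tau_T^\circ)\le R(f^\star)+\delta+\lambda_T^\circ\|g\|_{\mathcal H}^2 .
$$
Thus $\min_\tau Q(\tau)\to R(f^\star)$, and (3.5) gives (iii). ∎

*Remark B.1 (Finite-sample form).* Let $0<x<1$. Lemma 3.4, applied to $\ell_{t,T}-d_T$, gives $\mathbb P(\bar\ell>d_T+x)\le16\bar\rho_T^2/x^2$. So, outside an event of probability at most $32\bar\rho_T^2/x^2$, we may replace $\varepsilon$ by $x$ and $\bar\ell$ by $d_T+x$ in (B.3), (B.4) and the two oracle bounds. The resulting inequalities are those of Theorem 4.17 of Das et al. (2023). Since $T\ge3$, we have $32\bar\rho_T^2\le32\rho_T^2/9<5\rho_T^2$, so that theorem also follows, with its stated constants.

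## C Proof of the one-variable fact (C)

We split $e^{iS}$ into factors $e^{it_kS}$ and replace each factor by a Taylor polynomial. We may assume that $S$ is not almost surely zero. Put $\sigma_k=\|S\|_{2^{k+2}}$ for $k\ge0$. Cauchy condensation gives $\sum_k2^k/\sigma_k=\infty$.

Call $k$ a *record* if $4^k/\sigma_k\ge4^j/\sigma_j$ for all $j\le k$. If $j$ is the last record not exceeding $k$, then $2^k/\sigma_k\le2^{j-k}\,2^j/\sigma_j$. Hence the series still diverges when restricted to records. Given $k_0$, we can therefore choose a finite set $F$ of records $k\ge k_0$, and numbers $t_k$ with
$$
0\le t_k\le\frac{2^k}{32e\,\sigma_k},\qquad\sum_{k\in F}t_k=1 .
$$

Let $P_k(y)$ be the Taylor polynomial of $e^{it_ky}$ at zero of degree $2^k-1$. Since $n!\ge(n/e)^n$, its error at real $y$ is at most $\{|y|/(32\sigma_k)\}^{2^k}$. The exponentials have modulus one, so expanding the product gives
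$$
\Big|e^{iS}-\prod_{k\in F}P_k(S)\Big|\le\sum_{\varnothing\ne A\subseteq F}\ \prod_{k\in A}\Big(\frac{|S|}{32\sigma_k}\Big)^{2^k}.
$$
Fix $A$, and put $j=\max A$ and $n=\sum_{k\in A}2^k$. Then $2^j\le n<2^{j+1}$, so $\|S^n\|_2\le\sigma_j^n$. Since $j$ is a record, $\sigma_j/\sigma_k\le4^{j-k}$ for $k\in A$. Moreover, $\sum_{k\le j}(j-k)2^k\le2^{j+1}\le2n$. The term indexed by $A$ thus has $L^2$ norm at most $32^{-n}4^{2n}=2^{-n}$.

Distinct sets $A$ give distinct integers $n\ge2^{k_0}$. The total $L^2$ error is therefore at most $\sum_{n\ge2^{k_0}}2^{-n}$, which tends to zero as $k_0\to\infty$. ∎

## D Proof of Proposition 3.7

We compare the accumulated forecast errors with the increments of the minimised criterion. This device is familiar from predictive least squares (Wei, 1992) and from follow-the-leader arguments in online learning.

Keep the notation of Appendix B, assume $\varepsilon\le1/2$, and let $C$ denote constants depending only on $\mu_2$. Put
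$$
\mathbf M_t=z_tz_t^\top-\mathbb E[z_0z_0^\top],\qquad c_t(b)=|b-\beta|^2+v_b^\top\mathbf M_tv_b,\qquad F_r=\sum_{t=m+1}^rc_t .
$$
For every candidate, $|\mathbf M_t|\le Z_t:=|w_t|^2+\mathbb E|w_0|^2$. For $s_T\le r\le T$, the quadratic $F_r$ is minimised at $\widehat\beta_r$, and its Hessian is at least $\nu_T\mathbf I$ by (B.2). For $s_T\le r<T$ we have $\nabla F_{r+1}(\widehat\beta_r)=\nabla c_{r+1}(\widehat\beta_r)$, and hence
$$
0\le\gamma_r:=F_{r+1}(\widehat\beta_r)-\min F_{r+1}\le\frac{|\nabla c_{r+1}(\widehat\beta_r)|^2}{2\nu_T}\le\frac{C(\varepsilon^2+Z_{r+1}^2)}{\nu_T}.
$$
Telescoping gives
$$
\sum_{r=s_T}^{T-1}c_{r+1}(\widehat\beta_r)=\min F_T-\min F_{s_T}+\sum_{r=s_T}^{T-1}\gamma_r .
$$
The difference of the two minima lies between $\sum_{t\in V}c_t(\widehat\beta_T)$ and $\sum_{t\in V}c_t(\widehat\beta_{s_T})$. By (B.2) and (B.3), both sums have absolute value at most $C\varepsilon\,\#V$.

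The squared forecast error at origin $r$ equals
$$
R_m(\widehat f_{r,\tau})+c_{r+1}(\widehat\beta_r)-|\widehat\beta_r-\beta|^2 .
$$
Averaging over $r$, and using (B.3) and the first line of (B.4), we obtain
$$
\max_\tau|\operatorname{RO}_T(\tau)-Q(\tau)|\le C\big(\varepsilon+\nu_T^{-1}\,\mathbb E_VZ^2\big).
$$
The expectation of $\nu_T^{-1}\mathbb E_VZ^2$ is at most $4L_T^2/\nu_T\le4\bar\rho_T^2$. So the bound is $O_p(\bar\rho_T)$ when $\bar\rho_T\to0$. Using it in place of $\delta_2$ in Appendix B completes the proof. ∎
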